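\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\bidirec}[2]{\textsf{Send}(#1)\parallel\textsf{Recv}(#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof for the Circulant Reduce-scatter and Allreduce
  Algorithms with Commutative Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In the reduce-scatter operation, $p$ processors sum their input
  vectors and each obtains one of the $p$ blocks of the sum. For
  associative, commutative operators and processors that can send and
  receive simultaneously, Tr\"aff gave an algorithm that takes
  $\ceil{\log_2 p}$ communication rounds and $p-1$ block sends,
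  receives and reductions per processor, for every $p$. We give a
  short proof of this theorem from a single equation: the sum of the
  partial results still bound for a given processor never changes. The
  proof does not determine the contents of intermediate partial
  results, and needs no trees, permutation groups, schedule reversal or
  case distinctions. Under the same assumptions, it extends to the
  accompanying allreduce algorithm, and shows exactly which decreasing
  skip sequences may replace repeated halving in the reduce-scatter
  algorithm.
\end{abstract}

\section{Introduction}

Collective reduction operations combine data held by many processors
into one result, and are part of message-passing interfaces like
MPI~\cite{MPI}. Their algorithms are often only a few lines long, but
with many reductions interleaved it can be hard to see that every input
is counted exactly once. This note is about an easy way to see it.

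Each of $p\geq 1$ processors $r$, $0\leq r<p$, holds a vector $V_r$ cut
into blocks $V_r[0],\ldots,V_r[p-1]$. The cuts are the same on all
processors, but the blocks need not have equal sizes. For an
associative and commutative, element-wise operator $\oplus$, put
\[
  S[d] \;=\; \bigoplus_{r=0}^{p-1} V_r[d], \qquad 0\leq d<p .
\]
The \emph{reduce-scatter} problem is to deliver $S[d]$ to processor $d$
for each $d$. The \emph{allreduce} problem is to deliver all of $S$ to
every processor. In one \emph{communication round}, a processor may
send one message and simultaneously receive one. Throughout, we assume
this model and these properties of $\oplus$.

Ring algorithms solve the reduce-scatter problem with $p-1$ blocks sent
per processor, but take $p-1$ rounds~\cite{PatarasukYuan}. Butterfly
algorithms take $\log_2 p$ rounds when $p$ is a power of two, and must
be adapted otherwise~\cite{RabenseifnerTraff}. The algorithm of
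Tr\"aff~\cite{Traff24}, which builds on the allgather algorithm of
Bruck et al.~\cite{Bruck}, achieves $p-1$ blocks and $\ceil{\log_2 p}$
rounds for all $p$. We refer to~\cite{Traff24} for further history and
for the matching lower bounds.

We know of three earlier ways to justify algorithms of this kind. The
proof in~\cite{Traff24} associates a subtree with each partial result,
and shows that the subtrees stay disjoint and spanning as they are
hooked together.\footnote{Our comparisons are with the revised arXiv
  version~\cite{Traff24}. Of the extended journal
  version~\cite{Traff25} we have seen only the abstract.} A second way
is to run an allgather algorithm backwards, as done by Jocksch et
al.~\cite{Jocksch} and treated in general by Zhao et al.~\cite{Zhao}.
For this, one must verify the allgather algorithm, check that it
delivers no block twice, and justify the reversal. The third way, and
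the closest to ours, is due to Kolmakov and
Zhang~\cite[Sections~5--7]{KolmakovZhang}. They obtain the same counts
with a slightly different schedule by repeatedly folding a list of
distributed vectors in half. They describe placement and communication
by a transitive abelian permutation group, and compute the outcome of a
fold separately for lists of even and of odd length.

The folding picture is thus not new. On an ordinary array it is the
standard summation by halving strides, see for instance~\cite{Harris},
and preservation of the total is the usual reason why such a summation
works. Our contribution is a proof of Tr\"aff's theorem that uses this
reason alone. One substitution of indices exhibits the array inside the
distributed algorithm, and one inequality shows that its total is
preserved. The argument also covers the cyclic reduction schedule of
Kolmakov and Zhang. No earlier result is used in the proofs.

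\section{The Algorithms}

Both algorithms are from~\cite{Traff24}, with only notational changes.
Processor ranks, and block indices of input and output vectors, are
taken modulo $p$. In each round, all processors send over the same
distance, the \emph{skip}, so that the communication pattern is a
circulant graph.

\subsection{The Reduce-scatter Algorithm}

In Algorithm~\ref{alg:rs}, processor $r$ uses $R[i]$ for a partial
result bound for processor $r+i$. (In~\cite{Traff24}, $R[0]$ is stored
directly in the output buffer $W$.)

\begin{algorithm}
  \caption{Tr\"aff's reduce-scatter algorithm, as run by processor $r$.}
  \label{alg:rs}
  \begin{algorithmic}
    \State $R[i]\gets V_r[r+i]$ for $0\leq i<p$
    \State $s\gets p$
    \While{$s>1$}
    \State $s'\gets s$; \ $s\gets\ceil{s'/2}$
    \State $\bidirec{R[s\ldots s'-1],\,r+s}{T[0\ldots s'-s-1],\,r-s}$
    \State $R[i]\gets R[i]\oplus T[i]$ for $0\leq i<s'-s$
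    \EndWhile
    \State $W\gets R[0]$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{Traff24}}]
  \label{thm:rs}
  Let $p\geq 1$ and let $\oplus$ be associative and commutative.
  Algorithm~\ref{alg:rs} ends after $\ceil{\log_2 p}$ communication
  rounds with $W=S[d]$ on every processor $d$. For each processor, the
  numbers of blocks sent, of blocks received, and of applications of
  $\oplus$ to blocks are all exactly $p-1$.
\end{theorem}

\begin{proof}
  Fix $d$, and for $0\leq i<p$ let $x_i$ denote the variable $R[i]$ of
  processor $d-i$. We claim that before and after every round,
  \begin{equation}
    \label{eq:sum}
    x_0\oplus x_1\oplus\cdots\oplus x_{s-1} \;=\; S[d] .
  \end{equation}
  This holds initially, when $s=p$ and $x_i=V_{d-i}[d]$. In a round,
  processor $d-i$ receives in $T[i]$ the block $R[i+s]$ of processor
  $d-i-s$, which is $x_{i+s}$. So the round performs
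  \begin{equation}
    \label{eq:fold}
    x_i\gets x_i\oplus x_{i+s} \qquad\text{for } 0\leq i<s'-s .
  \end{equation}
  Since $s'-s\leq s$, each term $x_s,\ldots,x_{s'-1}$ that leaves the
  sum is added to exactly one of the terms $x_0,\ldots,x_{s-1}$ that
  stay, and (\ref{eq:sum}) is preserved. At the end $s=1$, so processor
  $d$ outputs $x_0=S[d]$.

  After $k$ rounds $s=\ceil{p/2^k}$, which first equals $1$ for
  $k=\ceil{\log_2 p}$. In each round, a processor sends, receives and
  reduces $s'-s$ blocks, the amount by which $s$ drops. In total, $s$
  drops by $p-1$.
\end{proof}

\paragraph{Example:} Take $p=5$ and $d=4$, and write $v_r=V_r[4]$. The
rows below show $x_0,\ldots,x_{s-1}$ initially and after each of the
three rounds. All rows have the same sum.
\begin{center}
  \begin{tabular}{cccccc}
    \toprule
    & $x_0$ & $x_1$ & $x_2$ & $x_3$ & $x_4$ \\
    held by processor & $4$ & $3$ & $2$ & $1$ & $0$ \\
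    \midrule
    $s=5$ & $v_4$ & $v_3$ & $v_2$ & $v_1$ & $v_0$ \\
    $s=3$ & $v_4\oplus v_1$ & $v_3\oplus v_0$ & $v_2$ & & \\
    $s=2$ & $v_4\oplus v_1\oplus v_2$ & $v_3\oplus v_0$ & & & \\
    $s=1$ & $v_4\oplus v_1\oplus v_2\oplus v_3\oplus v_0$ & & & & \\
    \bottomrule
  \end{tabular}
\end{center}

The proof of Theorem~\ref{thm:rs} is complete, and the rest of this
subsection concerns variations. Halving entered the correctness
argument only through $s'-s\leq s$, and this inequality is also
necessary.

\begin{corollary}
  \label{cor:skips}
  Let $p=s_0>s_1>\cdots>s_q=1$ be integers, and let round $k$ of
  Algorithm~\ref{alg:rs} use $(s',s)=(s_{k-1},s_k)$. The resulting
  $q$-round algorithm is correct for all inputs and all associative,
  commutative operators if and only if $s_{k-1}\leq 2s_k$ for
  $1\leq k\leq q$.
\end{corollary}

\begin{proof}
  If the inequalities hold, the proof of (\ref{eq:sum}) applies
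  unchanged. For the converse, let $\oplus$ be integer addition and let
  every input block be the number $1$, so that all $x_i$ stay positive.
  Each round still performs (\ref{eq:fold}), with the right-hand sides
  evaluated before the round. The new sum $x_0+\cdots+x_{s-1}$ is
  therefore the old sum $x_0+\cdots+x_{\min(s',2s)-1}$. Thus, the left
  side of (\ref{eq:sum}) never grows, and it shrinks when $s'>2s$. If
  this ever happens, the output is less than $S[d]=p$.
\end{proof}

The abstract of~\cite{Traff25} mentions a requirement on the skips,
which may be this one, so we claim no priority for it. The condition
in~\cite[Corollary~2]{Traff24} is weaker: every $i$, $0<i<p$, is a sum
of distinct skips. It does not suffice for the loop as written. The
skips $3,2,1$ satisfy it for $p=7$, but summing seven ones then gives
$6$. The cited corollary nevertheless holds, since other blocks can be
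chosen for sending. Let $A_k$ be the set of those $i<p$ that are sums
of distinct skips among $s_{k+1},\ldots,s_q$, including the empty sum.
Then $A_0=\{0,\ldots,p-1\}$ and $A_q=\{0\}$. In round $k$, send the
blocks $R[j]$ with $j\in A_{k-1}\setminus A_k$ to processor $r+s_k$,
which adds each to its $R[j-s_k]$. Every such $j$ has $j-s_k\in A_k$,
so $\bigoplus_{i\in A_k}x_i=S[d]$ after round $k$.

One may also vary the distance. Let processor $r$ send the blocks
$R[j]$, $s\leq j<s'$, to processor $r+t$, which adds each to its
$R[j-t]$. Then $x_j$ is added to $x_{j-t}$. If $s'-s\leq t\leq s$, we
have $0\leq j-t<s$, and (\ref{eq:sum}) is again preserved.
Algorithm~\ref{alg:rs} takes $t=\ceil{s'/2}$. Taking $t=\floor{s'/2}$
gives, up to renumbering, the reduction phase
of~\cite[Section~7]{KolmakovZhang} for the cyclic group.

\subsection{The Allreduce Algorithm}

Algorithm~\ref{alg:ar} follows the reduce-scatter rounds by the same
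rounds in the opposite order and direction. In terms of the variables
$x_i$, this second phase copies $x_0$ to the whole array.

\begin{algorithm}
  \caption{Tr\"aff's allreduce algorithm, as run by processor $r$.}
  \label{alg:ar}
  \begin{algorithmic}
    \State Run Algorithm~\ref{alg:rs} without its last line, recording
    the pairs $(s',s)$
    \For{each recorded pair $(s',s)$, last to first}
    \State $\bidirec{R[0\ldots s'-s-1],\,r-s}{R[s\ldots s'-1],\,r+s}$
    \EndFor
    \State $W[r+i]\gets R[i]$ for $0\leq i<p$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~2]{Traff24}}]
  \label{thm:ar}
  Let $p\geq 1$ and let $\oplus$ be associative and commutative.
  Algorithm~\ref{alg:ar} ends after $2\ceil{\log_2 p}$ communication
  rounds with $W=S$ on every processor. Each processor sends exactly
  $2(p-1)$ blocks, receives as many, and applies $\oplus$ to blocks
  exactly $p-1$ times.
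\end{theorem}

\begin{proof}
  Fix $d$ and define $x_i$ as before. The first phase ends with
  $x_0=S[d]$. In round $(s',s)$ of the second phase, processor $d-i-s$
  receives in $R[i+s]$ the block $R[i]$ of processor $d-i$. That is,
  $x_{i+s}\gets x_i$ for $0\leq i<s'-s\leq s$. If $x_0,\ldots,x_{s-1}$
  all equal $S[d]$ before this round, then $x_0,\ldots,x_{s'-1}$ all do
  after it. In the end, every processor $d-i$ therefore writes
  $x_i=S[d]$ to $W[d]$. The second phase has the same numbers of rounds
  and transferred blocks as the first, and does not apply $\oplus$.
\end{proof}

\section{Remarks on Implementation in MPI}

Implementations are discussed in~\cite{Traff24}, and we note only what
the proofs say about them. The variables $x_i$ for a fixed $d$ all have
the size of block $d$, and are combined only with each other. The
proofs thus cover the unequal blocks of
\textsf{MPI\_Reduce\_scatter} as well as the equal blocks of
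\textsf{MPI\_Reduce\_scatter\_block}. They use neither a neutral
element nor inverses for $\oplus$. Finally, the inequality
$s'-s\leq s$ says that $R[0\ldots s'-s-1]$ and $R[s\ldots s'-1]$ are
disjoint. These are the two buffers in a round of the second phase of
Algorithm~\ref{alg:ar}, which \textsf{MPI\_Sendrecv} does not allow to
overlap~\cite{MPI}.

\section{Summary}

We reproved the reduce-scatter and allreduce theorems
of~\cite{Traff24} for all $p$, all block sizes and all associative,
commutative operators. For each destination $d$, the variables $R[i]$
of the processors $d-i$ form an array. A reduce-scatter round adds the
upper part of this array onto the lower part, which leaves the sum
unchanged. When one entry remains, it is the result, and it is on
processor $d$.

\begin{thebibliography}{10}

\bibitem{Bruck}
J.~Bruck, C.-T. Ho, S.~Kipnis, E.~Upfal, and D.~Weathersby.
Efficient algorithms for all-to-all communications in multiport
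message-passing systems.
\emph{IEEE Transactions on Parallel and Distributed Systems},
8(11):1143--1156, 1997.

\bibitem{Harris}
M.~Harris.
Optimizing parallel reduction in CUDA.
NVIDIA Developer Technology, 2007.

\bibitem{Jocksch}
A.~Jocksch, N.~Ohana, E.~Lanti, V.~Karakasis, and L.~Villard.
Optimised allgatherv, reduce\_scatter and allreduce communication in
message-passing systems.
arXiv:2006.13112, 2020.

\bibitem{KolmakovZhang}
D.~Kolmakov and X.~Zhang.
A generalization of the allreduce operation.
arXiv:2004.09362, 2020.

\bibitem{MPI}
MPI Forum.
\emph{MPI: A Message-Passing Interface Standard. Version 4.1}, 2023.

\bibitem{PatarasukYuan}
P.~Patarasuk and X.~Yuan.
Bandwidth optimal all-reduce algorithms for clusters of workstations.
\emph{Journal of Parallel and Distributed Computing},
69(2):117--124, 2009.

\bibitem{RabenseifnerTraff}
R.~Rabenseifner and J.~L. Tr\"aff.
More efficient reduction algorithms for message-passing parallel
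systems.
In \emph{11th European PVM/MPI Users' Group Meeting}, volume 3241 of
\emph{Lecture Notes in Computer Science}, pages 36--46. Springer, 2004.

\bibitem{Traff24}
J.~L. Tr\"aff.
Optimal, non-pipelined reduce-scatter and allreduce algorithms.
arXiv:2410.14234, October 2024, revised February 2025.

\bibitem{Traff25}
J.~L. Tr\"aff.
Optimal, non-pipelined reduce-scatter and allreduce algorithms with an
application to all-to-all communication.
\emph{ACM Transactions on Parallel Computing}, 12(4), Article 10, 2025.

\bibitem{Zhao}
L.~Zhao et al.
Efficient direct-connect topologies for collective communications.
arXiv:2202.03356, 2022.

\end{thebibliography}

\end{document}
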